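# Universality and non-existence in timing games with informational externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-arm bandit exit game of Rosenberg, Solan and Vieille, in which payoffs are private, exits are public, and no player's payoff depends on what the others do. We show that this game can reproduce very general strategic interactions as soon as one of two assumptions is dropped.

If payoffs are conditionally independent but players are not identical, the equilibria of any finite game with two actions per player are reproduced exactly by a three-stage exit game, and approximately by an infinite-horizon one. With three stages, computing an ε-equilibrium (ε in binary) is PPAD-hard.

If instead two identical players have conditionally correlated payoffs, an arbitrarily small correlation can simulate any bounded two-player Bayesian game with two actions each, and a suitable singular one destroys all approximate equilibria. This holds for every discount factor, provided that the likelihood ratio has full support and that a lone player would strictly prefer to enter.

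## Introduction

Firms that test the same market learn from each other's exits, even when no firm's profit depends on the presence of the others. Such games of *pure informational externalities* are usually regarded as a well-behaved part of game theory. Rosenberg, Solan and Vieille (2004, 2007), henceforth RSV, give strong support to this view. Their players operate risky arms of a common type, *High* or *Low*. They observe their own payoffs and each other's exits, and they decide when to drop out for good. RSV prove that an equilibrium exists and that all equilibria are in cut-off strategies. Their 2004 paper, to which our section references point, goes on to ask for comparative statics (Section 2.4). It also announces, without proof, that equilibria exist under arbitrary information structures (Section 8.2).

We ask how much of this good behavior is due to the absence of payoff externalities. The RSV model has two other features: the players are identical, and their payoffs are independent given the type of the arm. We drop each in turn.

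Our first result keeps independence, the two types, and the public observation of all exits. Only the payoff distribution varies across players. We show that *every* finite game with two actions per player is then the reduced form of a three-stage exit game with the same players. The reduction is exact. It follows that the set of equilibrium exit probabilities of a group of players can be any nonempty compact semi-algebraic set, up to an affine change of scale. It also follows that making one player better informed can move the others along any prescribed polynomial curve. A variant of the construction shows that equilibrium computation is PPAD-hard. With one extra player, an approximate version of the reduction holds in infinite horizon, for every discount factor and under RSV's distributional assumptions.

Our second result keeps the players identical. Take a two-player RSV game whose likelihood ratio has full support (for instance, with Gaussian payoffs of known variance), and in which a lone player would strictly prefer to enter. We leave each player's own payoff process unchanged. We alter only the joint law of the two payoffs, by an arbitrarily small amount in total variation. This suffices to simulate any bounded two-player Bayesian game with two actions each. It also suffices to produce a game with *no ε-equilibrium* for small ε. The existence statement of Section 8.2 is therefore false, and it fails arbitrarily close to the games for which RSV prove existence. It becomes true when information is absolutely continuous.

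These are statements about what the model allows. The distributions are tailor-made, and the simulated game is played by types of small probability. We prove nothing new about players who are both identical and independent.

The literature on learning with endogenous timing characterizes equilibria under specific assumptions on signals and symmetry; see Chamley and Gale (1994), Murto and Välimäki (2011, 2013), Wagner (2018) and, on networks, Hann-Caruthers, Pan and Tamuz (2024). Our first result shows that some such assumptions are unavoidable, much as the Sonnenschein–Mantel–Debreu theorem does for market demand. Hązła et al. (2021) show that Bayesian *inference* is hard for myopic agents on a network. In our three-stage games inference is a single application of Bayes' rule, and the difficulty lies in the equilibrium.

For games with payoff externalities, universality theorems are due to Datta (2003), Levy (2016) and Vigeral and Viossat (2016). Hardness is due to Daskalakis, Goldberg and Papadimitriou (2009) and Rubinstein (2018). We use these results and their copying gadgets. The use of widely separated scales to recover individual strategies from an aggregate also appears in Chen, Durfee and Orfanou (2015).

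Bayesian games without equilibria were found by Simon (2003), Hellman (2014) and Simon and Tomkowicz (2018). Jacobovic and Solan (2024) survey them, including a later two-player game without ex ante ε-equilibria. All of these games rely on payoff externalities. Our example follows Simon and Tomkowicz in using a labelled tree and conditioning on finitely many levels. It replaces their parity rule by recursive majority, whose sensitivity to noise is classical (Benjamini, Kalai and Schramm, 1999). What is new here is that such interactions can be generated by the option value of waiting alone.

Section 1 describes the model and Section 2 states the results. Sections 3 and 4 treat independent payoffs, and Sections 5 and 6 treat correlated payoffs. Section 7 concludes. The existence proof is in the appendix.

## 1 The model

### 1.1 Rules and assumptions

There are finitely many players. The type of the arm is $\Theta\in\{H,L\}$, with $\mathbf P(\Theta=H)=p_0\in(0,1)$. We write $\mathbf P_\theta$ and $\mathbf E_\theta$ for probability and expectation given $\Theta=\theta$. Given $\theta$, the vectors $X_n=(X_n^i)_i$, $n\ge0$, are i.i.d. with law $Q_\theta$. The marginals $F^i_H$ and $F^i_L$ are equivalent measures, with means $\mu^i_H>0>\mu^i_L$.

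In each stage $n=0,1,\dots$, the active players simultaneously choose to stay or to drop out. A player who stays receives $X^i_n$ and observes it privately. Dropping out is irreversible and publicly observed. If player $i$ drops out in stage $t^i\le\infty$, her payoff is $\sum_{n<t^i}\delta^nX^i_n$, where $\delta\in(0,1)$. In the *three-stage game*, only stages $0,1,2$ are played.

Players may randomize, privately and independently. A profile is an *ε-equilibrium* if no deviation raises a player's ex ante expected payoff by more than ε.

The game is *independent* if $Q_H$ and $Q_L$ are product measures. RSV study independent infinite-horizon games in which all players have the same marginals, and assume the following.

- **A1.** Payoffs have finite variance.
- **A2.** $\mu_H>0>\mu_L$.
- **A3.** $F_H$ and $F_L$ have continuous densities with a common support.
- **A4.** The likelihood ratio has a density, and its support has infimum $0$ and supremum $+\infty$.

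### 1.2 Likelihood ratios

Let $Z^i_n=(dF^i_H/dF^i_L)(X^i_n)$, let $\nu_i$ be its law under $\mathbf P_L$, and put
$$\kappa_i=\frac{(1-p_0)|\mu^i_L|}{p_0\,\mu^i_H}.$$
Given $\Theta$, the vector $X_n$ is independent of the past. In expected payoffs we may therefore replace $X^i_n$ by $\mu^i_\Theta$. We measure conditional payoffs in units of $|\mu_L^i|$ and per unit of probability of $L$. One more stage is then worth $z/\kappa_i-1$ to a player whose information has likelihood ratio $z$.

Any $\kappa_i>0$ can arise together with any non-degenerate $\nu_i$ on $(0,\infty)$ that has mean one and a finite third moment. Indeed, give $Z$ the law $\nu_i$ under $L$ and the law $z\,\nu_i(dz)$ under $H$. Then let $X$ be the increasing affine function of $Z$ with the required means. We specify independent games through the pairs $(\nu_i,\kappa_i)$.

## 2 Main results

### 2.1 Independent payoffs

A *binary game* $\Gamma$ is a finite game with players $1,\dots,N$ and actions $0$ and $1$. Let $x_i$ be the probability that player $i$ chooses $1$. Let $g_i(x)$ be her gain from choosing $0$ rather than $1$; it is an arbitrary multi-affine function of $x_{-i}$. Then $x\in[0,1]^N$ is a Nash equilibrium if and only if, for each $i$, $g_i(x)>0$ implies $x_i=0$ and $g_i(x)<0$ implies $x_i=1$.

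Given a constant $p>0$ and a profile $\phi$ of an exit game, we rescale the exit probabilities by setting
$$x_i(\phi)=\frac1p\,\mathbf P_L(t^i=1)-1 .$$

**Theorem 2.1 (universality).** *Let $\Gamma$ be a binary game with $N$ players, and let $\delta,p_0\in(0,1)$. There are $p>0$ and an independent three-stage game with $N$ players and finitely many payoff values such that*
$$\{x(\phi):\phi\text{ is an equilibrium}\}=\{\text{Nash equilibria of }\Gamma\}.$$

**Corollary 2.2 (equilibrium sets and comparative statics).** *Among independent three-stage games, with suitable $N$ and $p$, the following hold.*

*(i) Every nonempty compact semi-algebraic subset of $[0,1]^n$ is the set of equilibrium values of $(x_1,\dots,x_n)$ in some game.*

*(ii) Let $P:[0,1]\to[0,1]^n$ be polynomial. There is a family of games, indexed by $s\in[0,1]$, in which only one player's payoff distribution varies. Its means are fixed, and it becomes more informative in Blackwell's sense as $s$ increases. In every equilibrium of game $s$, one has $(x_1,\dots,x_n)=P(s)$.*

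**Theorem 2.3 (complexity).** *The following problem is PPAD-hard. The input is an independent three-stage game with finitely many payoff values and rational data, together with a rational $\varepsilon>0$ in binary. The output is the stage-1 behavior in some ε-equilibrium, after all players have entered.*

Call an equilibrium $x^*$ of $\Gamma$ *regular* if two conditions hold. First, $g_i(x^*)\neq0$ for each player who uses a pure action. Second, the matrix $(\partial g_i/\partial x_j)(x^*)$, with $i,j$ ranging over the other players, is invertible.

**Theorem 2.4 (infinite horizon).** *Let $\Gamma$ be a binary game with $N$ players, and let $\delta,p_0\in(0,1)$ and $\alpha>0$. There are $p>0$ and an independent infinite-horizon game with players $0,1,\dots,N$, each satisfying **A1–A4**, with the following properties.*

*(i) For every equilibrium $\phi$, the vector $(x_1(\phi),\dots,x_N(\phi))$ is within $\alpha$ of a Nash equilibrium of $\Gamma$.*

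*(ii) Every regular equilibrium of $\Gamma$ is within $\alpha$ of such a vector.*

### 2.2 Correlated payoffs

Fix a two-player RSV game $(p_0,\delta,F_H,F_L)$ that satisfies **A1–A4** and the following assumption.

- **A5.** The likelihood ratio has full support in $(0,\infty)$, and the value of the one-player problem is strictly positive.

The second half of **A5** cannot be dispensed with. Without it, immediate exit by both players is an equilibrium.

A *$\gamma$-perturbation* is a game with the same $p_0$ and $\delta$ in which, for each $\theta$, the law $Q_\theta$ is symmetric, has marginals $F_\theta$, and is within $\gamma$ of $F_\theta\otimes F_\theta$ in total variation. The horizon is infinite, and payoff vectors remain i.i.d. over time given $\Theta$.

**Theorem 2.5 (simulation of Bayesian games).** *Assume **A1–A5**. Let $\Gamma$ be a two-player Bayesian game with standard Borel type spaces, bounded payoffs, and actions $\pm1$. For all $\alpha,\gamma>0$ there are a $\gamma$-perturbation, an $\varepsilon>0$, and an assignment of a distribution of first payoffs to each type of $\Gamma$, with the following property.*

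*Given any ε-equilibrium, let each type of player $i$ choose $+1$ with the probability that $i$ stays in stage 1 after a first payoff drawn from that type's distribution. This is an ex ante $\alpha$-equilibrium of $\Gamma$.*

*If $\Gamma$ is finite, the perturbation can be chosen to have joint densities, and it then has an equilibrium.*

**Theorem 2.6 (non-existence).** *Assume **A1–A5**. For every $\gamma>0$ there are a $\gamma$-perturbation and an $\varepsilon>0$ such that the perturbation has no ε-equilibrium.*

Section 8.2 of RSV assumes that $\sup_n|X^i_n|$ is integrable. To meet this condition, let $F_H$ and $F_L$ be the Beta$(3,2)$ and Beta$(2,3)$ laws shifted by $-\frac12$, and take $p_0>\frac12$. Payoffs are bounded and **A1–A5** hold, so Theorem 2.6 gives a counterexample.

The statement can be repaired. In the framework of that section, payoffs are arbitrary random variables and player $i$'s private information is an arbitrary filtration $(\mathcal F^i_n)$.

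**Proposition 2.7 (existence).** *Suppose that $\sup_n\mathbf E|X^i_n|<\infty$ for each $i$. Suppose also that, for each $n$, the law induced on $\bigotimes_i\mathcal F^i_n$ is absolutely continuous with respect to the product of its marginals. Then an equilibrium exists.*

This is the argument of Milgrom and Weber (1985) and Balder (1988), and we claim no novelty for it. See Greinecker, Meier and Podczeck (2026) for related dynamic results. It shows that the laws $Q_\theta$ in Theorem 2.6 cannot both have densities.

### 2.3 Discussion

Both constructions start from one observation. When player $j$ raises her cut-off, her exit becomes more frequent but is less damning. This is neither more nor less informative, so its effect on another player's value of waiting can have either sign.

With independent payoffs, player $i$'s *next* payoff determines how much bad news she needs in order to leave. It therefore determines whose exits are pivotal for her. By choosing its law, we can prescribe the effect of each group of opponents separately.

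With correlated payoffs, a player's first payoff tells her which types of the opponent she may face. The obstacle is that these links run both ways. We make them one-way by using types who weigh the two possible errors differently.

## 3 Independent payoffs: the exact construction

Fix $\Gamma$ and $\Delta\in\{1,1/(1-\delta)\}$. The first value of $\Delta$ serves for three stages and the second for the infinite horizon. Put
$$B=\max\{2^{N+2},32\Delta\},\qquad \lambda_j=B^{-2^{j-1}},\qquad \lambda_S=\prod_{j\in S}\lambda_j .$$
The numbers $\lambda_S$ are distinct powers of $B$.

### 3.1 The value of observing exits

Under $\mathbf P_L$, the ratio $Z^j_0$ will equal $\lambda_j/2$ with probability $p$, and player $j$ will then drop out. It will equal $\lambda_j$ with probability $p$; this *marginal type* drops out with some probability $x_j$. All other types will stay.

Fix player $i$, and let $S,T$ range over sets of her opponents. Write $y_j=px_j$. The set of opponents who drop out in stage 1 is $T$ with probability
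$$
\begin{aligned}
P_L(T)&=\prod_{j\in T}(p+y_j)\prod_{j\notin T\cup\{i\}}(1-p-y_j),\\
P_H(T)&=\prod_{j\in T}\lambda_j\big(\tfrac p2+y_j\big)\prod_{j\notin T\cup\{i\}}\big(1-\lambda_j(\tfrac p2+y_j)\big).
\end{aligned}\tag{1}
$$
Take $p$ small enough that $(1-2p)^{-N}<16/15$. Since $(\frac12+x_j)/(1+x_j)\in[\frac12,\frac34]$, the ratio $\Lambda_T=P_H(T)/P_L(T)$ satisfies
$$1\le\Lambda_\emptyset<\tfrac{16}{15},\qquad 2^{-N}\lambda_T\le\Lambda_T<\tfrac45\lambda_T\quad(T\ne\emptyset).\tag{2}$$
For $r>0$, define
$$V_r(x)=\sum_T\big(P_H(T)-rP_L(T)\big)^+=1-r+\sum_T\big(rP_L(T)-P_H(T)\big)^+ .$$
Let $R$ be the set of numbers $\frac45\lambda_S$ and $\frac65\lambda_S$, for $S\neq\emptyset$.

**Lemma 3.1.** *For all small $p>0$ the following holds. For every multi-affine function $g$ of $x_{-i}$, there are weights $a_r\ge0$ and a constant $C$ such that*
$$\sum_{r\in R}a_rV_r(x)=C+g(x)\quad\text{for all }x\in[0,1]^N .$$

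**Proof.** Let $r\in\{\frac45\lambda_S,\frac65\lambda_S\}$. By (2), $\Lambda_T<r$ if $\lambda_T\le\lambda_S$, and $\Lambda_T\ge4\lambda_S>r$ otherwise. Hence, on the whole cube,
$$V_r=1-r+\sum_{T:\lambda_T\le\lambda_S}\big(rP_L(T)-P_H(T)\big).$$
Regard the right-hand side as an element $\Pi^p_r$ of the finite-dimensional space of multi-affine polynomials in $y$, modulo constants. It depends continuously on $p$, and it makes sense at $p=0$.

Write $y^U=\prod_{j\in U}y_j$. At $p=0$, we have $P_L(T)=y^T$ and $P_H(T)=\lambda_Ty^T$, up to monomials $y^U$ with $U\supsetneq T$. For such $U$, one has $\lambda_U<\lambda_T$. Therefore
$$\Pi^0_r=(r-\lambda_S)\,y^S+\text{a combination of monomials }y^U\text{ with }\lambda_U<\lambda_S .$$
The coefficient $r-\lambda_S$ is available with either sign. By eliminating monomials in decreasing order of $\lambda_S$, we can write every polynomial as a nonnegative combination of the $\Pi^0_r$.

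Finitely many vectors positively span a space if and only if every linear form of norm one is negative on one of them. By compactness of the unit sphere, this property is open. It therefore holds for the $\Pi^p_r$ when $p$ is small. Apply it to the polynomial $g(y/p)$. ∎

### 3.2 The payoff distributions

Define
$$W_i(z;x)=\frac z{\kappa_i}-1+\delta\sum_T\int\Big(\frac{\Delta zz'}{\kappa_i}P_H(T)-P_L(T)\Big)^+\nu_i(dz').\tag{3}$$
For $\Delta=1$, this is the value of staying in stage 1 of the three-stage game when $Z_0^i=z$ and the opponents behave as in (1). For $\Delta=1/(1-\delta)$, it would be the value in the infinite-horizon game if $\Theta$ were announced at the start of stage 3.

**Lemma 3.2.** *There are $p,\eta>0$ and pairs $(\nu_i,\kappa_i)$, with $\nu_i$ finitely supported, such that for each $i$:*

*(a) $\nu_i$ has mass $p$ at $\lambda_i/2$ and mass $p$ at $\lambda_i$, and its other atoms exceed $1/6$;*

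*(b) $\kappa_i\le1/16$ and $(1+\delta\Delta)\lambda_i/\kappa_i<3/2$;*

*(c) $W_i(\lambda_i;x)=\delta\eta\,g_i(x)$ for all $x\in[0,1]^N$.*

**Proof.** Fix a small $p$ for which Lemma 3.1 applies to every player. Let $(a_r)$ and $C$ correspond to $g_i$. For a parameter $w\in(\frac12,\frac32)$, set $\kappa_i=\Delta\lambda_i/w$, and define $\nu_i$ as follows.

| atom | $\lambda_i/2$ | $\lambda_i$ | $1/(4w)$ | $1/(wr)$, for $r\in R$ | $M/w$ |
|---|---|---|---|---|---|
| mass | $p$ | $p$ | $m_0$ | $\eta a_rr$ | $m_1$ |

Here $M$ is large enough that $M\Lambda_T>1$ for all $T$ and $x$. The masses $m_0$ and $m_1$ are determined by the requirement that $\nu_i$ have mass one and mean one. This gives
$$\big(M-\tfrac14\big)m_1=w\big(1-\tfrac32p\lambda_i\big)-\eta\sum_r a_r-\tfrac14\Big(1-2p-\eta\sum_r a_rr\Big).$$
Thus $(M-1)m_1$ is an affine function of $w$. It is close to $w-\frac14$ when $p$, $1/M$ and $\eta\sum a_r$ are small, and then $m_0,m_1>0$.

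Now evaluate (3) at $z=\lambda_i$, where $\Delta z/\kappa_i=w$. The first three atoms satisfy $wz'\le\frac14$, so by (2) they contribute nothing to the integral. The atom $1/(wr)$ contributes $\eta a_rV_r(x)$. The last atom contributes $(M-1)m_1$. Hence
$$W_i(\lambda_i;x)=\Big[\frac w\Delta-1+\delta(M-1)m_1+\delta\eta C\Big]+\delta\eta\,g_i(x).$$
Choose $w$ so that the bracket, which is affine in $w$, vanishes. If $p$, $1/M$ and $\eta(\sum a_r+|C|)$ are below a suitable absolute constant, the solution is close to
$$\frac{1+\delta/4}{1/\Delta+\delta}\in\Big[\frac58,\frac54\Big].$$
In particular $w\in(\frac12,\frac32)$ and $(1/\Delta+\delta)w<\frac32$. Together with $\lambda_i\le1/(32\Delta)$, this gives (a) and (b). ∎

Whatever the opponents do, the value of staying in stage 1 lies between $z/\kappa_i-1$ and $(1+\delta\Delta)z/\kappa_i-1$. By (b), every best reply therefore obeys the following rule.

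> **(D)** Stay in stage 0. In stage 1, drop out if $Z^i_0<\frac23\lambda_i$, and stay if $Z^i_0>\frac1{10}$.

### 3.3 Proofs of Theorem 2.1 and Corollary 2.2

**Proof of Theorem 2.1.** Apply Lemma 3.2 with $\Delta=1$. By (a) and (D), the marginal type is the only one whose stage-1 decision is not yet determined. If she drops out with probability $x_i$, then $x_i=x_i(\phi)$ and (1) holds.

Decisions in stage 2 affect nobody else. By (c), the marginal type gains $\delta\eta g_i(x)$ by staying and then acting optimally. So a profile is an equilibrium if and only if it obeys (D), its stage-2 decisions are optimal on the path, and $x$ is a Nash equilibrium of $\Gamma$. ∎

**Proof of Corollary 2.2.** Vigeral and Viossat (2016, Proposition 1) prove that every nonempty compact semi-algebraic subset of $[0,1]^n$ is the projection, on the first $n$ coordinates, of the equilibrium set of a binary game. This gives (i).

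For (ii) we use their copying gadget. Let $f$ be a multi-affine function of other players' strategies, whose equilibrium value lies in $[0,1]$. Add two players $a,b$ with $g_a=x_b-\frac12$ and $g_b=f-x_a$. If $x_a<f$, then $x_b=0$ and so $x_a=1$, which is impossible. The case $x_a>f$ is symmetric. Thus $x_a=f$ in every equilibrium.

Treat $x_N=s$ as a parameter, and make as many copies of it as the degree of $P$. Each coordinate of $P(s)$ is a multi-affine function of these copies. We obtain a binary game in which $(x_1,\dots,x_n)=P(s)$ in every equilibrium.

Apply Lemma 3.2 with $\Delta=1$, but change the data of player $N$. Set $\kappa_N=\frac14$. Let $\nu_N$ have mass $p$ at $\lambda_N/2$ and mass $ps$ at $\lambda_N$, with the remaining mass placed on $\frac12$ and $2$ so that the mean is one. By dominance she enters, and she drops out in stage 1 exactly on the first two atoms. So (1) holds with $x_N=s$.

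Raising $s$ moves mass from $\frac12$ to $\lambda_N$ and $2$. This is a mean-preserving spread of the likelihood ratio, that is, a Blackwell improvement. ∎

## 4 Complexity and the infinite horizon

### 4.1 Proof of Theorem 2.3

Rubinstein (2018) proves that, for some constant $\alpha>0$, it is PPAD-hard to find an $\alpha$-equilibrium of a polymatrix game of degree three with two actions per player and payoffs in $[0,1]$. In such a game each $g_i$ is affine.

We repeat the construction of Section 3 with $\delta=p_0=\frac12$, $\Delta=1$ and $\lambda_j=32^{-j}$. We use only the thresholds $r_j^-=\frac45\lambda_j$ and $r_j^+=\frac65\lambda_j$, for $j\ne i$.

In the second expression for $V_r$, the empty set contributes zero, and the sets with $|T|\ge2$ contribute $O(N^2p^2)$ in total. The set $\{k\}$ contributes
$$p\big(r(1+x_k)-\lambda_k(\tfrac12+x_k)\big)^++O(Np^2).$$
For $r=r_j^\pm$, the expression in parentheses is positive if $k\ge j$ and negative if $k<j$. Therefore
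$$V_{r_j^\pm}(x)=\text{constant}+p\sum_{k\ge j,\ k\neq i}(r_j^\pm-\lambda_k)\,x_k+O(N^2p^2).$$

This system is triangular, and its diagonal entries $\pm\lambda_j/5$ come with either sign. So we can compute nonnegative rationals $\tilde a_r$, of polynomial bit size and independent of $p$, such that the weights $a_r=\tilde a_r/p$ give
$$\sum_r a_rV_r=C+g_i+O\Big(N^2p\sum_r\tilde a_r\Big)$$
for an explicit rational $C$. Choose $p$ so that the error is at most $\alpha/4$.

The proof of Lemma 3.2 now applies, with $M$, $\eta$ and $w$ rational and of polynomial bit size. It gives (a), (b) and
$$|W_i(\lambda_i;x)-\delta\eta g_i(x)|\le\delta\eta\alpha/4 .$$

Consider an ε-equilibrium, and write $2^{\rm poly}$ for bounds that are exponential in a polynomial of the input size. Every violation of (D) costs at least $2^{-\rm poly}$ times its probability. So violations have probability at most $\varepsilon2^{\rm poly}$, and they change the values of staying by at most $\varepsilon2^{\rm poly}$. The marginal type has probability at least $2^{-\rm poly}$, so her loss from her stage-1 decision is also at most $\varepsilon2^{\rm poly}$. For a suitable $\varepsilon=2^{-\rm poly}$, the exit probabilities of the marginal types form an $\alpha$-equilibrium of the polymatrix game. ∎

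### 4.2 Proof of Theorem 2.4

Apply Lemma 3.2 with $\Delta=1/(1-\delta)$. We add a player whose behavior reveals $\Theta$ at the start of stage 3, and almost nothing earlier.

Let $b>0$ be small. Give player 0 the constant $\kappa_0=b^{3/2}$ and the mean-one law supported on $\{b,1/b\}$. Then smooth every player's law: multiply the likelihood ratio by an independent lognormal variable with mean one and log-variance $b^2$. The resulting game satisfies **A1–A4**. Below, $o(1)$ refers to $b\to0$.

**Step 1: the values of staying.** Rule (D) still holds for players $1,\dots,N$. Put $J_i=[\frac23\lambda_i,\frac1{10}]$, and let $\tilde x_i$ be the $\mathbf P_L$-probability that $i$ drops out in stage 1, given $Z^i_0\in J_i$. Conditional on $J_i$, the law of $Z_0^i$ converges to the point mass at $\lambda_i$. So, uniformly over profiles that obey (D), we have $x_i(\phi)=\tilde x_i+o(1)$, and (1) holds with $\tilde x$ up to $o(1)$.

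By dominance, player 0 enters, and she stays in stage 1 whenever $Z_0^0>\kappa_0$. The likelihood ratio of what she then sees is bounded away from $0$ and $\infty$, uniformly in $b$. So, for small $b$, every best reply drops out in stage 2 if $Z^0_0Z^0_1\le b^{7/4}$, and stays if $Z^0_0Z^0_1\ge b^{5/4}$.

Let $\Sigma'$ be the set of profiles that obey all these rules. It contains every equilibrium. Against opponents who obey the rules, every best reply obeys them too.

Under a profile in $\Sigma'$, player 0 leaves before stage 2 with probability $o(1)$. She has left by the end of stage 2 with probability $1-o(1)$ under $L$, and with probability $o(1)$ under $H$.

Let $\widehat W_i(z;\phi)$ be the true value of staying in stage 1. It is a supremum of affine functions of $z$ with slopes at least $1/\kappa_i$, so it is strictly increasing in $z$. Announcing $\Theta$ in stage 3 bounds it from above. The policy of leaving in stage 3 if player 0 has left, and otherwise staying forever, bounds it from below. Hence
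$$\widehat W_i(z;\phi)=W_i(z;\tilde x)+o(1),\quad\text{uniformly over }z\in J_i\text{ and }\phi\in\Sigma'.\tag{4}$$

**Step 2: proof of (i).** Take equilibria along a sequence $b\to0$, with $\tilde x\to x$. If $g_i(x)>0$, then $W_i(\lambda_i-\zeta;x)>0$ for some $\zeta>0$. By (4), all types above $\lambda_i-\zeta$ eventually stay, so $x_i=0$. Likewise, $g_i(x)<0$ implies $x_i=1$. Thus every limit point is an equilibrium of $\Gamma$, and (i) follows by compactness.

**Step 3: proof of (ii).** Regular equilibria are isolated points of a semi-algebraic set, so there are finitely many. Fix one, $x^*$. Let $I^*$ be the set of players who mix, and let $D$ be their Jacobian matrix. Let $\mathcal B\subset(0,1)^{I^*}$ be the closed cube of small radius $\beta<\alpha/2$ around $x^*_{I^*}$.

For $i\in\{1,\dots,N\}\setminus I^*$ we add a restriction to $\Sigma'$. If $g_i(x^*)>0$, she must stay whenever $Z_0^i\ge\lambda_i-\zeta$. If $g_i(x^*)<0$, she must drop out whenever $Z_0^i\le\lambda_i+\zeta$. Then $\tilde x_i=x_i^*+o(1)$. For small $\beta$ and $\zeta$, and then small $b$, (4) shows that these restrictions do not bind when $\tilde x_{I^*}\in\mathcal B$.

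For $i\in I^*$, let $z_i(u)$ be the $u$-quantile of $Z_0^i$ given $J_i$ under $\mathbf P_L$. Define
$$\hat g_i(\phi)=\frac{\widehat W_i(z_i(\tilde x_i);\phi)}{\delta\eta},\qquad u(\phi)=\operatorname{proj}_{\mathcal B}\big(\tilde x_{I^*}-D^{-1}\hat g(\phi)\big).$$
Consider the correspondence that maps $\phi$ to the restricted best replies when each $i\in I^*$ receives the subsidy $\widehat W_i(z_i(u_i(\phi));\phi)$, in the same units as $\widehat W_i$, for dropping out in stage 1. Every such reply has $\tilde x_i=u_i(\phi)$.

In the topology of the appendix, the restricted strategy sets are compact and convex, and payoffs and subsidies are continuous. By the Fan–Glicksberg theorem there is a fixed point.

At the fixed point $\tilde x_{I^*}\in\mathcal B$, so $z_i(\tilde x_i)=\lambda_i+o(1)$. By (4) and Lemma 3.2(c),
$$\hat g=D(\tilde x_{I^*}-x^*_{I^*})+O(\beta^2)+o(1).$$
So $\tilde x_{I^*}-D^{-1}\hat g$ is interior to $\mathcal B$, and the fixed point equation forces $\hat g=0$. All subsidies vanish, and the fixed point is an equilibrium. ∎

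## 5 Correlated payoffs: one-way links

We now assume **A1–A5**. Put $\lambda(x)=Z(x)/\kappa$, where $Z=dF_H/dF_L$. Up to a positive affine transformation, player $i$'s expected payoff is
$$\mathbf E_L[\delta^{t^i}]-\kappa^{-1}\mathbf E_H[\delta^{t^i}],\qquad\text{with }\delta^\infty=0.\tag{5}$$

### 5.1 The one-player value

For $h,l\ge0$, let
$$G(h,l)=\sup_{\sigma\ge1}\big(l\,\mathbf E_L[\delta^\sigma]-h\,\mathbf E_H[\delta^\sigma]\big),$$
where $\sigma$ ranges over the stopping times of a single payoff sequence, with likelihood ratios $Z_1,Z_2,\dots$. The function $G$ is convex, Lipschitz and positively homogeneous. The supremum is attained (RSV, Theorem 2.1). Write $G(h)=G(h,1)$, so that $G(h)\le\delta$.

**Lemma 5.1.** *The function $G(h)$ is strictly decreasing and tends to $0$ at infinity. There are points $0<h_1<h_2<h_3<1-\delta$ such that $G$ is differentiable at $(h_c,1)$, with gradient $(-A_c,B_c)$ where $A_c,B_c>0$, and such that the ratios $\rho_c=B_c/A_c$ satisfy $\rho_1<\rho_2<\rho_3$.*

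**Proof.** We have
$$0<\delta\,\mathbf E_L(1-hZ_1)^+\le G(h)\le\sum_{n\ge1}\delta^n\,\mathbf E_L(1-hZ_1\cdots Z_n)^+,$$
and the right-hand side tends to $0$. Together with convexity, this gives the first claim.

Next,
$$G(h)-\delta(1-h)=(1-\delta)\sup_\sigma\sum_{n\ge1}\delta^n\,\mathbf E_L\big[(hZ_1\cdots Z_n-1)1_{\sigma>n}\big].$$
This is positive for $h>0$, because $Z$ is unbounded. It is at most $h\sum_n\delta^n\mathbf P_H(Z_1\cdots Z_n>1/h)$, which is $o(h)$ as $h\to0$. So $G$ is not affine on any interval $(0,h)$, and we can pick three points of differentiability with distinct slopes.

The number $\rho_c$ is the zero of the tangent at $h_c$. For a positive, decreasing, convex function, distinct tangents at increasing points have increasing zeros. ∎

Put $\lambda_c=1-G(h_c)$. These three numbers are distinct, and $h_c<1-\delta\le\lambda_c<1$.

### 5.2 Networks of types

A *network* consists of:

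- an atomless standard probability space $(S,\mu)$;
- a measurable *class* $c:S\to\{1,2,3\}$ and a bounded measurable *bias* $b:S\to\mathbf R$;
- a nonnegative kernel $K(s,ds')$ of bounded mass, carried by $\{c(s')\neq c(s)\}$, such that $\mu K$ is at most a constant multiple of $\mu$.

Write $\chi(s,s')=\operatorname{sgn}(c(s')-c(s))$. For measurable $f:S\to[-1,1]$, define the *field*
$$\Phi f(s)=b(s)+\int\chi(s,s')f(s')\,K(s,ds').$$
A pair $(f_1,f_2)$ is an *$\alpha$-solution* if, for $\{i,j\}=\{1,2\}$,
$$\int\big(|\Phi f_j|-f_i\,\Phi f_j\big)\,d\mu\le\alpha .$$

**Proposition 5.2.** *Let a network and $\alpha,\gamma>0$ be given. There are a $\gamma$-perturbation, an $\varepsilon>0$, and an identification of $S$ with a set of payoff values, with the following property. Given an ε-equilibrium, let $q_i(s)$ be the probability that $i$ stays in stage 1 when both players have entered and her first payoff is $s$. Then $f_i=2q_i-1$, for $i=1,2$, is an $\alpha$-solution.*

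*If $K(s,\cdot)\ll\mu$ for all $s$, the laws $Q_\theta$ have densities.*

### 5.3 The perturbation

We choose the parameters in the following order: $\eta>0$, a set $U$, a mass $m>0$, and finally ε.

**Three sets of first payoffs.** Let $D=\{\frac{1-\delta}4<\lambda<\frac{1-\delta}2\}$, and let $U$ be a subset of $\{\lambda>\eta^{-2}\}$ of small positive measure. Put $\nu_D=F_L(\cdot\mid D)$ and $\nu_U=F_H(\cdot\mid U)$.

For each class $c$, choose a subset of $\{|\lambda-\lambda_c|\le\eta^2\}$ of $F_L$-measure $m\,\mu(c(\cdot)=c)$. This is possible for small $m$, by **A3** and **A5**. Identify this subset with the nodes of class $c$ by a measure isomorphism. Then $F_L=m\mu$ and $F_H=\kappa m\lambda\mu$ on $S$. For small $\eta$, all these sets are disjoint.

**Links.** For a measure $M$ on pairs, let $\operatorname{sym}M$ be the sum of $M$ and its transpose. Define
$$E(ds,ds')=\frac{2\eta\,\mu(ds)K(s,ds')}{A_{c(s)}\,|\rho_{c(s')}-\rho_{c(s)}|},\qquad E_L=\operatorname{sym}E,\qquad E_H=\operatorname{sym}\big(\rho_{c(s')}E\big).$$
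Write $E_\theta(ds,ds')=\mu(ds)E_\theta(s,ds')$ and $e_\theta(s)=E_\theta(s,S)$. Then $e_\theta=O(\eta)$ uniformly.

For $s$ of class $c$, we have the key identity
$$A_cE_H(s,ds')-B_cE_L(s,ds')=2\eta\,\chi(s,s')\,K(s,ds').\tag{6}$$
Indeed, a link from $s$ to a node of class $c'$ has its $E$-mass multiplied by $A_c\rho_{c'}-B_c=A_c(\rho_{c'}-\rho_c)$. A link into $s$ has its mass multiplied by $A_c\rho_c-B_c=0$. This is what makes the links one-way.

**The joint laws.** Put $\tilde b(s)=b(s)-\int\chi(s,s')K(s,ds')$. For $s$ of class $c$, set
$$d(s)=h_c-\frac{\eta\tilde b(s)}{A_c}-e_H(s),\qquad u(s)=\lambda(s)-d(s)-e_H(s).$$
For small $\eta$ we have $e_L<1$, $d>0$ and $u_0\le u\le2$, where $u_0>0$ does not depend on $\eta$. Define
$$
\begin{aligned}
R_L&=m\big[E_L+\operatorname{sym}\big((1-e_L)\mu\otimes\nu_D\big)\big],\\
R_H&=\kappa m\big[E_H+\operatorname{sym}(d\mu\otimes\nu_D)+\operatorname{sym}(u\mu\otimes\nu_U)\big]+\tfrac12F_H(U)\,\nu_U\otimes\nu_U ,
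\end{aligned}
$$
where $d\mu$ and $u\mu$ are the measures with densities $d$ and $u$.

The marginal $\bar R_\theta$ of $R_\theta$ equals $F_\theta$ on $S$. For small $m$, it is at most $F_\theta$ elsewhere. Let $|R_\theta|$ be the total mass, and set
$$Q_\theta=R_\theta+\frac{(F_\theta-\bar R_\theta)\otimes(F_\theta-\bar R_\theta)}{1-|R_\theta|}.$$
This law is symmetric and has marginals $F_\theta$. Both $Q_\theta$ and $F_\theta\otimes F_\theta$ dominate $(F_\theta-\bar R_\theta)^{\otimes2}$, so their distance is at most $2|R_\theta|$. This is below $\gamma$ when $U$ and $m$ are small. The claim about densities is clear from the construction.

### 5.4 Proof of Proposition 5.2

Below, $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$, uniformly in $U$, $m$, $s$ and the profile. The symbol $o_\varepsilon$ denotes a term that tends to $0$ with ε once the perturbation is fixed, uniformly in $s$ and in the ε-equilibrium.

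Let $v^*>0$ be the one-player value. A player can secure $v^*$ by ignoring her opponent, so in an ε-equilibrium she drops out in stage 0 with probability at most $\varepsilon/v^*$. Conditioning both strategies on entry changes all payoffs by $O(\varepsilon)$. We may therefore assume that both players enter.

Let $\tau^i\ge1$ be the stage in which $i$ would drop out if $j$ never did. It depends only on $i$'s own payoffs and randomization. If $\tau^i\le\tau^j$, then $t^i=\tau^i$. Otherwise, both $t^i$ and $\tau^i$ exceed $\tau^j$. Hence
$$|\delta^{t^i}-\delta^{\tau^i}|\le\delta^{\tau^j},\qquad \min(t^1,t^2)=\min(\tau^1,\tau^2).\tag{7}$$

**Step 1: types in $D$ and $U$.** For a type in $D$, dropping out in stage 1 contributes $\delta(1-\lambda)>\delta(1+\delta)/2$ to (5). Staying contributes at most $\delta^2$. So a type drawn from $\nu_D$ stays with probability $o_\varepsilon$.

For types in $U$, never dropping out contributes zero. Comparing with this deviation gives
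$$\mathbf E_H[\delta^{t^i};X^i_0\in U]\le\kappa F_L(U)+o_\varepsilon\le\eta^2F_H(U)+o_\varepsilon .$$
Now $Q_H\ge\frac12F_H(U)\,\nu_U\otimes\nu_U$, and by (7) we have $\delta^{\tau^j}\le\delta^{t^1}+\delta^{t^2}$. It follows that
$$\mathbf E_H\big[\delta^{\tau^j}\mid X^j_0\in U\big]\le4\eta^2+o_\varepsilon.\tag{8}$$

**Step 2: the payoff of a type in $S$.** For $s\in S$, write
$$\langle Y\rangle_L=\mathbf E_L[Y\mid X^i_0=s],\qquad\langle Y\rangle_H=\lambda(s)\,\mathbf E_H[Y\mid X^i_0=s].$$
With these weights, the opponent's first payoff has the measure
$$E_L(s,\cdot)+(1-e_L(s))\,\nu_D\ \text{ under }L,\qquad E_H(s,\cdot)+d(s)\,\nu_D+u(s)\,\nu_U\ \text{ under }H .$$
The contribution of $S$ to (5) is
$$m\delta\int\big[(1-q_i)(1-\lambda)+V^{\rm out}+V^{\rm in}\big]\,d\mu.\tag{9}$$
Here $V^{\rm out}$ is the part of $\delta^{-1}(\langle\delta^{t^i}\rangle_L-\langle\delta^{t^i}\rangle_H)$ earned on $\{\tau^i\ge2,\tau^j=1\}$, and $V^{\rm in}$ is the part earned on $\{\tau^i\ge2,\tau^j\ge2\}$.

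We will use the fact that the event $\{\tau^j=1\}$ is independent of $i$'s randomization and later payoffs, given $\Theta$ and $X^i_0$.

**Step 3: the opponent stays.** We claim that
$$\int V^{\rm in}\,d\mu\le o(\eta)+o_\varepsilon.\tag{10}$$
Put $y^i_\theta(s)=\mathbf E_\theta[\delta^{\tau^i}1_{\tau^i\ge2}\mid X^i_0=s]$.

By Step 1, $\langle1_{\tau^j\ge2}\rangle_L\le O(\eta)+o_\varepsilon$. By (7),
$$\delta^{t^i}1_{\tau^i\ge2,\,\tau^j\ge2}\ge\delta^{\tau^i}1_{\tau^i\ge2}-\delta^{\tau^j}.$$
Apply this inequality on the component $u(s)\nu_U$ and use (8). We obtain
$$\delta V^{\rm in}\le O(\eta)-u_0\,y^i_H+o_\varepsilon .$$
Player $i$ could make $V^{\rm in}$ zero without changing the other terms of (9), by never dropping out once both have stayed in stage 1. Hence $\int y^i_H\,d\mu\le O(\eta)+o_\varepsilon$.

By the definition of $G$, we have $y^i_L\le\eta^{-1/2}y^i_H+\delta G(\eta^{-1/2})$. With Lemma 5.1, this gives
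$$\int y^i_L\,d\mu\le o(1)+o_\varepsilon\qquad\text{for both players.}$$
Finally, drop the $H$-term from $V^{\rm in}$, and use (7) and the symmetry of $E_L$:
$$\delta\int V^{\rm in}\,d\mu\le O(\eta)\int y^i_L\,d\mu+\int e_L\,y^j_L\,d\mu+o_\varepsilon .$$
This proves (10).

**Step 4: the opponent drops out.** Let $h=\langle1_{\tau^j=1}\rangle_H$ and $l=\langle1_{\tau^j=1}\rangle_L$. On this event player $i$ is alone, so $V^{\rm out}\le q_i\,G(h,l)$. For $s$ of class $c$, Step 1 gives
$$
\begin{aligned}
l&=1-\int q_j(s')E_L(s,ds')+o_\varepsilon,\\
h&=h_c-\frac{\eta\tilde b(s)}{A_c}-\int q_j(s')E_H(s,ds')+O(\eta^2)+o_\varepsilon .
\end{aligned}
$$
We have $B_c-A_ch_c=G(h_c)=1-\lambda(s)+O(\eta^2)$. Using (6) and $2q_j=1+f_j$, we get
$$B_cl-A_ch=1-\lambda(s)+\eta\,\Phi f_j(s)+O(\eta^2)+o_\varepsilon.\tag{11}$$
By differentiability and the Lipschitz property,
$$G(h,l)=B_cl-A_ch+o(\eta)+o_\varepsilon .$$
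Moreover, a stopping time $\sigma_c$ that is optimal at $(h_c,1)$ earns exactly $B_cl-A_ch$. This is because its payoff is a linear minorant of $G$ that touches $G$ at a point of differentiability.

**Step 5: conclusion.** By (10) and (11), the integral in (9) is at most
$$\int\big(1-\lambda+\eta\,q_i\,\Phi f_j\big)\,d\mu+o(\eta)+o_\varepsilon .$$
Consider the following deviation on $S$. Drop out in stage 1 if $\Phi f_j(s)\le0$. Otherwise stay; then follow $\sigma_c$ if the opponent has dropped out in stage 1, and never drop out if she has not. By (11), this deviation yields
$$\int\big(1-\lambda+\eta\,(\Phi f_j)^+\big)\,d\mu+O(\eta^2)+o_\varepsilon .$$
Since $2\big((\Phi f_j)^+-q_i\Phi f_j\big)=|\Phi f_j|-f_i\Phi f_j$, we conclude that
$$\int\big(|\Phi f_j|-f_i\Phi f_j\big)\,d\mu\le o(1)+o_\varepsilon .$$
Choose $\eta$ so that the first term is below $\alpha/2$. Then choose $U$ and $m$, and finally choose ε so that the second term is below $\alpha/2$. ∎

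## 6 Proofs of Theorems 2.5 and 2.6

We use one observation repeatedly. Suppose that, on a block of nodes of fixed positive measure, the field is $v+Y$, where $v$ is uniform on $[-1,1]$ and independent of $Y$. In an $\alpha$-solution, the $L^1$ distance on this block between $f_i$ and $\operatorname{sgn}(v+Y)$ is then at most $O(\alpha/\beta)+2\beta$ for every $\beta>0$. To see this, separate the nodes where $|v+Y|<\beta$ from the others. Taking $\beta=\sqrt\alpha$ gives
$$\|f_i-\operatorname{sgn}(v+Y)\|_1=O(\sqrt\alpha).\tag{12}$$

### 6.1 Proof of Theorem 2.5

Let $\pi$ be the prior on type pairs $\xi=(\xi_1,\xi_2)$. Up to scaling and to terms that she does not control, player $i$'s payoff in $\Gamma$ is
$$a_i\big(b_i(\xi)+k_i(\xi)a_j\big),\qquad |b_i|,|k_i|\le1 .$$

We build a network with six blocks of equal mass, three for each $i$. Every node carries a coordinate $v$ that is uniform on $[-1,1]$, and the kernel always redraws this coordinate.

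- A *main node* $(\xi_i,v)$, with $\xi_i$ distributed as under $\pi$, has class 3 and bias $\mathbf E[b_i\mid\xi_i]$. Its kernel leads to the first relay $\xi$ with weight $|k_i(\xi)|\,\pi(d\xi\mid\xi_i)$.
- A *first relay* $(\xi,v)$, with $\xi\sim\pi$, has bias $v$. Its kernel leads to the second relay with the same $\xi$.
- A *second relay* $(\xi,v)$, with $\xi\sim\pi$, has bias $v$. Its kernel leads to the main node $\xi_j$ of player $j$.

The first and second relays have classes $(2,1)$ if $k_i(\xi)\ge0$, and classes $(1,2)$ otherwise. The product of the three signs $\chi$ along the path is then the sign of $k_i(\xi)$. Also $\mu K\le\mu$.

Take an $\alpha'$-solution, and let $\bar f_i(\xi_i)$ be the average over $v$ of $f_i$ on player $i$'s main block. For $|Y|\le1$, the average of $\operatorname{sgn}(v+Y)$ over $v$ is $Y$. So, by (12), each relay passes on its signed input with an $L^1$ error of $O(\sqrt{\alpha'})$.

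The path has three links, and the players alternate along it. Hence, on player $i$'s main block,
$$\Phi f_j=\mathbf E\big[b_i+k_i\bar f_j(\xi_j)\mid\xi_i\big]+O(\sqrt{\alpha'})\quad\text{in }L^1 .$$
The strategies with mean actions $\bar f_1$ and $\bar f_2$ therefore form an $O(\sqrt{\alpha'})$-equilibrium of $\Gamma$. Apply Proposition 5.2 with $\alpha'$ small, and assign to the type $\xi_i$ the law of the node $(\xi_i,v)$.

If $\Gamma$ is finite, then $K(s,\cdot)\ll\mu$ for all $s$. The laws $Q_\theta$ then have densities, and Proposition 2.7 gives an equilibrium. ∎

### 6.2 Proof of Theorem 2.6

By Proposition 5.2, it suffices to find a network that has no $\alpha$-solution for small $\alpha$.

Let $\omega$ be a labelling of the rooted ternary tree by independent uniform variables on $[-1,1]$. Let $\omega_\emptyset$ be the label of the root, and let $\omega^1,\omega^2,\omega^3$ be the three labelled subtrees. The nodes are the pairs $(\omega,c)$, with class $c$ uniform on $\{1,2\}$.

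The kernel puts unit mass on each $(\omega^a,3-c)$, so that $\mu K=3\mu$. The bias is $\omega_\emptyset$ in class 1 and $-\omega_\emptyset$ in class 2. Thus
$$\Phi f(\omega,1)=\omega_\emptyset+\sum_af(\omega^a,2),\qquad\Phi f(\omega,2)=-\Big(\omega_\emptyset+\sum_af(\omega^a,1)\Big).$$

Let $(f_1,f_2)$ be an $\alpha$-solution. Put $F=\operatorname{sgn}\Phi f_2(\cdot,1)$ and $F'=\operatorname{sgn}\Phi f_1(\cdot,2)$. These functions take values in $\{\pm1\}$ almost surely. By (12), they are within $O(\sqrt\alpha)$ of $f_1(\cdot,1)$ and $f_2(\cdot,2)$ in $L^1$.

If $Y$ and $Y'$ depend only on the subtrees, then $\operatorname{sgn}(\omega_\emptyset+Y)$ and $\operatorname{sgn}(\omega_\emptyset+Y')$ differ with probability at most $\frac12\mathbf E|Y-Y'|$. So, for small $\alpha$,
$$\big\|F-\operatorname{Maj}\big(F'(\omega^a)\big)_{a\le3}\big\|_2\le\tfrac1{16},\qquad\big\|F'+\operatorname{Maj}\big(F(\omega^a)\big)_{a\le3}\big\|_2\le\tfrac1{16},\tag{13}$$
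where $\operatorname{Maj}(y_1,y_2,y_3)=\frac12(y_1+y_2+y_3-y_1y_2y_3)$.

**The means are small.** Let $e$ and $e'$ be the means of $F$ and $F'$, and let $\psi(e)=(3e-e^3)/2$. The number $\psi(e)$ has the sign of $e$, and $|\psi(e)|\ge|e|$. The subtrees are independent, so (13) gives
$$|e-\psi(e')|\le\tfrac1{16},\qquad|e'+\psi(e)|\le\tfrac1{16}.$$
Use the first inequality if $ee'<0$, and the second otherwise. In both cases $|e|+|e'|\le\frac1{16}$. In particular,
$$\operatorname{Var}F\ge255/256 .$$

**The variances are small.** Let $\mathcal H_n$ be generated by the labels of depth less than $n$. Let $v_n$ be the larger of the standard deviations of $\mathbf E[F\mid\mathcal H_n]$ and $\mathbf E[F'\mid\mathcal H_n]$. Then $v_0=0$.

The polynomial Maj is multi-affine. So the conditional expectation given $\mathcal H_{n+1}$ of either majority in (13) is $\operatorname{Maj}(y_1,y_2,y_3)$, where the $y_a$ are i.i.d. with some mean $\bar y\in[-1,1]$ and some standard deviation $v\le v_n$. Expanding around $\bar y$ shows that its variance is
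$$\tfrac34(1-\bar y^2)^2v^2+\tfrac34\bar y^2v^4+\tfrac14v^6\le\tfrac34v^2+\tfrac14v^6 .$$
If $v_n\le\frac12$, this is at most $(7/16)^2$. Then (13) gives $v_{n+1}\le\frac7{16}+\frac1{16}=\frac12$.

Hence $v_n\le\frac12$ for all $n$. By martingale convergence, $\operatorname{Var}F\le\frac14$, a contradiction. ∎

## 7 Concluding remarks

### 7.1 The size of the effects

In Theorem 2.1, the selection of an equilibrium can change a player's stage-1 exit probability under $L$ by a factor of two. That probability is nevertheless small. In Theorem 2.6, ε must shrink with $\gamma$, since an equilibrium of the unperturbed game is an approximate equilibrium of every nearby game. We do not know whether Theorem 2.3 holds for a fixed ε with bounded payoffs.

### 7.2 Identical and independent players

In the three-stage game with identical and independent players who all enter, a symmetric equilibrium is determined by a single stage-1 cut-off, together with optimal play in the last stage. Whether long horizons restore universality for such players remains open. Our results show that a theory of their comparative statics must use their symmetry or restrict their payoff distributions. Conditional independence and the absence of payoff externalities are not enough.

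## Appendix

### A Proof of Proposition 2.7

Let $h$ be a list of all players' actions in stages $0,\dots,n$. For a strategy of player $i$, let $r^i_h\in L^\infty(\mathcal F^i_n)$ be the probability, given her private information, that she takes her actions in $h$ when the others take theirs.

The families $(r^i_h)_h$ that arise from strategies are characterized by the following conditions:

- they are nonnegative, and vanish when $i$ re-enters in $h$;
- they do not depend on the other players' last actions;
- summing over $i$'s last action gives the value at the preceding history, which is $1$ for the empty history.

These families form a convex set, which is compact in the product of the weak\* topologies.

Player $i$'s expected payoff is
$$\sum_n\delta^n\sum_h\mathbf E\Big[X^i_n\prod_jr^j_h\Big],$$
where $h$ ranges over the finitely many histories through stage $n$ in which $i$ stays throughout. The inner sum is bounded by $\mathbf E|X^i_n|$, so the series converges uniformly.

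By absolute continuity, each expectation is the integral of $\prod_jr^j_h$ against a fixed function that is integrable for the product of the marginals. This function is an $L^1$-limit of finite sums of products of functions of one coordinate each. Hence each expectation is jointly continuous in the strategies.

Payoffs are thus continuous, and affine in each player's own strategy. The Fan–Glicksberg theorem gives an equilibrium. ∎

In an independent game, the value $\widehat W_i(z;\phi)$ of Section 4.2 depends on the opponents' strategies only through the numbers $\mathbf E_\theta[r^j_h]$. The payoffs of $i$'s continuation strategies are equicontinuous in $z$ and in these numbers. So $\widehat W_i$ is jointly continuous, as used there.
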